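# Sharp Bounds for Online Algorithms with Distributional Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the model of Diakonikolas, Kontonis, Tzamos, Vakilian, and Zarifis, in which an online strategy is learned from samples. The strategy should be nearly optimal when the input distribution is log-concave, and competitive when it is not.

For prophet inequalities on $n$ values, they obtain consistency $\lambda(1+\varepsilon)$ and robustness $2\lambda/(\lambda-1)$ from $\widetilde O(n^3/\varepsilon^2)$ samples. For each fixed $\lambda\in(1,2)$, we obtain the same consistency and the optimal robustness $\lambda/(\lambda-1)$ from $O(n/\varepsilon)$ samples. This sample size is optimal up to a factor $\log(1/\varepsilon)$. For consistency $1+\varepsilon$, we show that the sample complexity is $\Theta(n/(\varepsilon^2\log^2\min\{n,1/\varepsilon\}))$. For ski-rental, we show that no trade-off is needed: $O(1/\varepsilon^2)$ samples give consistency $1+\varepsilon$ and robustness $1$.

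## 1. Introduction

Past data can tell an online algorithm a great deal about its input, but a finite sample says little about rare events. Diakonikolas et al. (2021), henceforth DKTVZ, proposed a model that reflects both facts. The learner samples from the input distribution. It must compete with the best distribution-aware algorithm if the distribution is log-concave, and it must keep a worst-case guarantee otherwise.

Their two main theorems concern ski-rental and prophet inequalities. Each learns a strategy and then combines it with a worst-case algorithm, at a cost in both guarantees. They leave the optimal dependence on $n$ in the prophet setting open. This paper addresses the following question.

*Which pairs of guarantees can be achieved, and how many samples do they require?*

### 1.1. Problem Statement

In ski-rental we scale time so that the price of the skis is $1$. If the season has length $x\sim D$, buying at time $T$ costs $x\mathbf 1\{x<T\}+(1+T)\mathbf 1\{x\ge T\}$. The least expected cost is $\mathrm{OPT}_D$. The optimal classical strategy $\mathcal K$ draws $T$ with density $e^T/(e-1)$ on $[0,1]$ and has $\mathrm{cost}(\mathcal K;x)=\frac e{e-1}\min\{x,1\}$ (Karlin et al., 1994).

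In the prophet problem, independent non-negative values $X_i\sim D_i$ with finite means arrive in the order $1,\dots,n$, and one may be accepted. We write $\mathrm{OPT}$ for the best expected gain of an online rule that knows the $D_i$, and $M=\max_iX_i$.

**Robustness and Consistency.** A ski-rental strategy is *$\alpha$-consistent* if its cost is at most $\alpha\,\mathrm{OPT}_D$ when $D$ is log-concave. It is *$\beta$-robust* if its cost is at most $\beta\,\mathrm{cost}(\mathcal K;D)$, whatever $D$ is. For prophet strategies, the corresponding requirements are gain at least $\mathrm{OPT}/\alpha$ and gain at least $\mathbf E[M]/\beta$. Samples come from the true distributions. On each instance, each guarantee must hold with probability at least $1-\delta$ over the learner's samples.

We count the total number of samples, and the learner may choose adaptively which $D_i$ to sample. A prophet strategy may itself inspect one fresh sample from each $D_i$, and its gain is averaged over that sample. This is how DKTVZ use the rule of Rubinstein et al. (2020). Our lower bounds allow such strategies too.

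### 1.2. Our Results

**Ski Rental.** Theorem 2.9 of DKTVZ gives consistency $\lambda(1+\varepsilon)$ and robustness $\lambda/(\lambda-1)$ for $\lambda>1$. We remove $\lambda$ from both bounds.

**Result 1.** *From $O(\log(1/\delta)/\varepsilon^2)$ samples one can learn a $(1+\varepsilon)$-consistent and $1$-robust strategy for ski-rental (see Theorem 2.1).*

**Prophet Inequality.** Our main result strengthens Theorem 3.3 of DKTVZ. Throughout, let
$$L=\max\{1,\ln\min\{n,1/\varepsilon\}\},\qquad S=\frac{n\log(1/\delta)}{\varepsilon(\lambda-1)+\varepsilon^2L^2}.$$

**Result 2.** *For every $\lambda\in[1,2]$, from $O(S)$ samples one can learn a $\lambda(1+\varepsilon)$-consistent and $\frac{\lambda}{\lambda-1}$-robust strategy (see Theorem 3.1).*

At $\lambda=1$ there is no robustness requirement. Values $\lambda>2$ need not be considered, since one sample per distribution already gives consistency and robustness $2$.

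**Result 3.** *With any finite number of samples, $1/\alpha+1/\beta\le1$. For $\lambda$ bounded away from $2$, the guarantees of Result 2 require $\Omega(S/\log(1/\varepsilon))$ samples. For $\lambda\le1+\varepsilon L$ they require $\Omega(S)$ samples (see Theorems 3.7 and 3.8).*

The sample lower bounds assume $n\ge4$, small $\varepsilon$, and $e^{-1/\varepsilon}\le\delta\le1/32$. We do not close the logarithmic gap for larger $\lambda$.

*Table 1.* Guarantees and total sample sizes for constant $\delta$.

| | DKTVZ | This paper |
|---|---|---|
| Ski-rental, $(\alpha,\beta)$ | $(\lambda(1+\varepsilon),\frac{\lambda}{\lambda-1})$ | $(1+\varepsilon,1)$ |
| Prophet, $(\alpha,\beta)$ | $(\lambda(1+\varepsilon),\frac{2\lambda}{\lambda-1})$ | $(\lambda(1+\varepsilon),\frac{\lambda}{\lambda-1})$ |
| Prophet samples, fixed $\lambda\in(1,2)$ | $\widetilde O(n^3/\varepsilon^2)$ | $O(n/\varepsilon)$ and $\Omega(\frac{n}{\varepsilon\log(1/\varepsilon)})$ |
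| Prophet samples, $\lambda=1$ | $\widetilde O(n^3/\varepsilon^2)$ | $\Theta(n/(\varepsilon L)^2)$ |

### 1.3. Related Work

**Online Algorithms with Distributional Advice.** Besbes et al. (2022), Cui and Dinitz (2026), and Kim and Fan (2026) study ski-rental when the advised distribution may differ from the true one. The first two also use the idea of delaying the purchase. Kehne and Kesselheim (2025) and Bai et al. (2025) study i.i.d. optimal stopping with an untrusted prior. In our model the samples are reliable, and it is the assumption of log-concavity that may fail.

Our ski-rental learner keeps a baseline unless a test certifies an improvement, as in Thomas et al. (2015). The test is a betting test (Waudby-Smith & Ramdas, 2024).

**Comparison with (Jin et al., 2024).** For values in $[0,1]$ and additive error $\varepsilon$, Guo et al. (2021) learn a stopping rule from $\widetilde O(n^2/\varepsilon^2)$ samples in total. Jin, Kesselheim, Ma, and Singla reduce this to $O(n\log^2(1/\delta)/\varepsilon^2)$, which is the closest earlier bound. We use the same empirical dynamic program, and their idea of summing its errors as a backward martingale.

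To go below the rate $n/\varepsilon^2$, we show that, to first order, only the errors made between the optimal and the learned stopping times matter. We then prove that these two times are close. In particular, the loss scales with the square root of $\mathbf E[M]-\mathrm{OPT}$, a quantity that the robust part of the strategy earns back. Localization of this general kind is standard in learning theory (Bartlett et al., 2005), and Wang (2026) uses a different localized analysis for repeated prophet inequalities. The curve $1/\alpha+1/\beta=1$ is elementary, and most of our work goes into the number of samples needed to approach it.

## 2. Ski-Rental

This section proves Result 1.

**Theorem 2.1.** *Let $\varepsilon,\delta\in(0,1/2]$. There is an algorithm that draws $O(\log(1/\delta)/\varepsilon^2)$ samples, runs in time linear in their number, and with probability at least $1-\delta$ returns a $(1+\varepsilon)$-consistent and $1$-robust strategy.*

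Robustness below $1$ is impossible, since all strategies cost $1$ under the exponential distribution of mean $1$. The dependence on $\varepsilon$ is optimal by Theorem 2.10 of DKTVZ.

### 2.1. Tails of Log-Concave Distributions

The following estimates are used for both problems.

**Lemma 2.2.** *Let $X\ge0$ be log-concave. For $t\ge0$ let $g(t)=\mathbf E(X-t)_+$ and $s(t)=g(t)/\Pr[X>t]$, with $0/0=0$. Then $s$ is non-increasing, $s(0)=\mathbf EX$, and:*

1. *$g(y)\le g(t)e^{-(y-t)/s(t)}$ for all $y\ge0$, if $s(t)>0$.*
2. *$\mathbf E(X-t)_+^k\le k!\,g(t)s(t)^{k-1}$ for integers $k\ge2$.*
3. *With $h=g(t+g(t))\le g(t)$, we have $\ln\mathbf Ee^{u((X-t)_+-g(t))}\le4u^2h\,s(t)$ whenever $|u|s(t)\le1/2$.*

*Proof.* Tail integrals of log-concave functions are log-concave (Bagnoli & Bergstrom, 2005). So $\ln g$ is concave, with derivative $-1/s$. This gives the monotonicity of $s$ and part 1. Part 2 follows from part 1 and the identity $\mathbf E(X-t)_+^k=k(k-1)\int_0^\infty y^{k-2}g(t+y)\,dy$.

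For part 3, let $Y=(X-t)_+-g(t)$. Then $Y_+=(X-t-g(t))_+$ and $\mathbf EY_-=\mathbf EY_+=h$. Also $Y_-\le g(t)\le s(t)$. With part 2, this gives $\mathbf E|Y|^k\le2k!\,h\,s(t)^{k-1}$. Summing the exponential series yields $\mathbf Ee^{uY}\le1+4u^2h\,s(t)$. □

### 2.2. Consistency and Robustness without a Trade-Off

**Algorithm 1** Ski-rental with a certified candidate

1. Let $m=\lceil32\varepsilon^{-2}\ln(2/\delta)\rceil$, and let $\hat\mu$ be the mean of $m$ samples. If $\hat\mu=0$, return $\mathcal K$.
2. Set $v=\min\{\hat\mu,1\}$, $t=4v/\varepsilon$, and $u=\varepsilon/(16v)$.
3. If $\hat\mu\ge1$, let $\mathcal B$ buy at time $0$. Otherwise let $\mathcal B$ buy at time $\max\{t,T\}$, with $T$ drawn as in $\mathcal K$.
4. Let $\psi(x)=\mathrm{cost}(\mathcal B;x)-\mathrm{cost}(\mathcal K;x)$, and draw fresh samples $x_1,\dots,x_m$.
5. Return $\mathcal B$ if $\prod_j(1-u\psi(x_j))\ge1/\delta$, and return $\mathcal K$ otherwise.

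*Proof of Theorem 2.1.* If $\hat\mu\ge1$, then $|\psi|\le1$. Otherwise $|\psi(x)|\le\min\{x,t\}$, because $\psi(x)=x-\frac e{e-1}\min\{x,1\}$ for $x<t$ and $\psi(x)=\mathbf E(t-T)_+$ for $x\ge t$. In both cases $|u\psi|\le1/4$.

For robustness, condition on $\hat\mu$. If $\mathbf E\psi>0$, the product in step 5 is non-negative and has mean at most $1$. By Markov's inequality, $\mathcal B$ is then returned with probability at most $\delta$.

Now let $D$ be log-concave with mean $\mu$. Then $\mathrm{OPT}_D=\min\{\mu,1\}$, since it is optimal to buy at once or never (DKTVZ, proof of Theorem 2.5). By Lemma 2.2(3) and a Chernoff bound, $|\hat\mu-\mu|\le\varepsilon\mu$ except with probability $2e^{-m\varepsilon^2/16}\le\delta/2$. Assume this holds, so that $|v-\mathrm{OPT}_D|\le\varepsilon\,\mathrm{OPT}_D$.

If $\hat\mu\ge1$, then $\mathcal B$ costs $v$. Otherwise $\mu\le v/(1-\varepsilon)\le2v$. Using $\Pr[T\le x]\le x$ and $\mathbf Ex^2\le2\mu^2$, we get
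$$\mathrm{cost}(\mathcal B;D)\le\mu+\mathbf E[x\mathbf 1\{x\ge t\}]\le\mu+2\mu^2/t\le(1+\varepsilon)\mu.$$
In both cases $\mathcal B$ is $(1+O(\varepsilon))$-consistent and $\mathbf E\psi^2\le8v^2$.

If $\mathbf E\psi\ge-2\varepsilon v$, then $\mathcal K$ is also $(1+O(\varepsilon))$-consistent, so either output will do. Otherwise,
$$\mathbf E(1-u\psi)^{-1}\le1+u\,\mathbf E\psi+2u^2\,\mathbf E\psi^2\le1-\varepsilon^2/16.$$
Markov's inequality for the reciprocal of the product shows that $\mathcal K$ is returned with probability at most $e^{-m\varepsilon^2/16}/\delta\le\delta/4$. Rescaling $\varepsilon$ by a constant finishes the proof. □

## 3. Prophet Inequality

We now state Result 2 formally.

**Theorem 3.1.** *Let $\lambda\in[1,2]$ and $\varepsilon,\delta\in(0,1/2]$. There is an algorithm that draws $O(S)$ samples in two rounds, runs in time linear in their number, and returns a $\frac\lambda{\lambda-1}$-robust strategy that is $\lambda(1+\varepsilon)$-consistent with probability at least $1-\delta$.*

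Robustness will come from the following known result.

**Lemma 3.2** (Theorem 1 of Rubinstein et al., 2020)**.** *Draw one sample from each $D_i$ and accept the first value that exceeds all of them, breaking ties at random. For all non-negative distributions, the expected gain is at least $\mathbf E[M]/2$.*

In Subsections 3.1 and 3.2 the $D_i$ are log-concave, and we normalize $\mathrm{OPT}=1$ for the analysis. Let $g_i(\cdot)$ and $s_i(\cdot)$ be the functions of Lemma 2.2 for $X_i$. Note that $s_i(t)\le\mathbf EX_i\le1$.

The optimal gain from step $i$ onward is given by $V_{n+1}=0$ and $V_i=V_{i+1}+g_i(V_{i+1})$. So $V_1=1$, and $\tau=\min\{i:X_i\ge V_{i+1}\}$ is optimal. A *rule* is a non-randomized stopping time $\pi$ with values in $[n]$. Its *loss* is $R(\pi)=1-\mathbf EX_\pi$. The *prophet gap* is $G=\mathbf E[M]-1$.

**Algorithm 2** Empirical thresholds

1. Draw $m_i\ge m$ samples from each $D_i$. Let $\hat g_i(t)$ be the empirical mean of $(X_i-t)_+$.
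2. Set $\hat V_{n+1}=0$ and $\hat V_i=\hat V_{i+1}+\hat g_i(\hat V_{i+1})$ for $i=n,\dots,1$.
3. Return $\hat\tau=\min\{i:X_i\ge\hat V_{i+1}\}$.

### 3.1. A Localized Guarantee for Empirical Thresholds

Fix $\ell\ge1$, assume $m\ge900\ell$, and put $\gamma=\sqrt{\ell/m}\le1/30$. The sampling errors at the learned and at the optimal thresholds are
$$\eta_i=(\hat g_i-g_i)(\hat V_{i+1}),\qquad\eta_i^*=(\hat g_i-g_i)(V_{i+1}).$$
The $\eta_i^*$ are independent. The $\eta_i$ are martingale differences when the samples are revealed in the order $i=n,\dots,1$.

We use the following consequence of Ville's inequality for non-negative supermartingales. Let $\theta,y>0$, and suppose that $\ln\mathbf E[e^{\pm\theta Y_i}\mid\text{past}]\le\theta^2v_i$ with predictable $v_i\ge0$. Then, with probability at least $1-2e^{-y}$, every initial segment $I$ of the sequence satisfies
$$\Big|\sum_{i\in I}Y_i\Big|\le\frac y\theta+\theta\sum_{i\in I}v_i.\tag{1}$$

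Our first lemma replaces $\eta$ by $\eta^*$ at a second-order cost.

**Lemma 3.3.** *With probability $1-O(e^{-\ell})$,*
$$\max_i|\hat V_i-V_i|\le18\gamma\qquad\text{and}\qquad\max_k\Big|\sum_{i\ge k}(\eta_i-\eta_i^*)\Big|=O(\gamma^2).$$

*Proof.* Let $B_i=\hat V_i-V_i$, $\Xi=\max_k|\sum_{i\ge k}\eta_i|$, and $\Gamma=\sum_ig_i(\hat V_{i+1})$. Each $g_i$ is non-increasing and $1$-Lipschitz. So $g_i(V_{i+1})-g_i(\hat V_{i+1})=p_iB_{i+1}$ for a predictable $p_i\in[0,1]$, and
$$B_i=(1-p_i)B_{i+1}+\eta_i.\tag{2}$$
Unrolling (2) writes $B_j$ as a convex combination of the sums $\sum_{i=j}^k\eta_i$, $k\ge j$. Hence $|B_j|\le2\Xi$ and $\Gamma=\hat V_1-\sum_i\eta_i\le1+3\Xi$.

Let $w_i\in[-1,1]$ be predictable weights. By Lemma 2.2(3), we may apply (1) to $w_i\eta_i$ with $\theta=\gamma m$ and $v_i=4g_i(\hat V_{i+1})/m$. With probability at least $1-2e^{-\ell}$,
$$\max_k\Big|\sum_{i\ge k}w_i\eta_i\Big|\le\gamma(1+4\Gamma).\tag{3}$$
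For $w_i=1$ this gives $\Xi\le5\gamma+12\gamma\Xi$. Therefore $\Xi\le9\gamma$, $\Gamma\le2$, and $|B_j|\le18\gamma$. This is the first assertion.

Next, square (2), use $(1-p_i)^2\le1-p_i$, and sum over $i$:
$$\sum_ip_iB_{i+1}^2\le\sum_i\eta_i^2+2\sum_i(1-p_i)B_{i+1}\eta_i.\tag{4}$$
To bound the last sum, apply (3) with the weights $(1-p_i)B_{i+1}/(18\gamma)$, clipped to $[-1,1]$. The sum is at most $162\gamma^2$ with probability $1-O(e^{-\ell})$.

To bound $\sum\eta_i^2$, take the $w_i$ to be independent uniform signs. For fixed samples, the Paley–Zygmund inequality gives $(\sum w_i\eta_i)^2\ge\frac12\sum\eta_i^2$ with probability at least $1/12$. Averaging (3) over the signs therefore gives
$$\Pr\Big[\sum\eta_i^2>162\gamma^2\text{ and }\Gamma\le2\Big]\le24e^{-\ell}.$$
So the left side of (4) is at most $486\gamma^2$ with probability $1-O(e^{-\ell})$.

Finally, given the past, $\eta_i-\eta_i^*$ is a centered mean of $m_i$ copies of $(X_i-\hat V_{i+1})_+-(X_i-V_{i+1})_+$. This variable has constant sign, absolute value at most $|B_{i+1}|$, and mean $-p_iB_{i+1}$. Its second moment is thus at most $p_iB_{i+1}^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we may apply (1) to $(\eta_i-\eta_i^*)\mathbf 1\{|B_{i+1}|\le1\}$ with $\theta=m$ and $v_i=p_iB_{i+1}^2/m$. On the events above, all the indicators equal $1$, and the resulting bound is $487\gamma^2$. □

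We measure the distance between two steps by the variance accumulated between them. Abbreviate $s_i=s_i(V_{i+1})$ and $h_i=g_i(V_i)$, and note that $h_i\le V_i-V_{i+1}$. For $j\le k$ define
$$d(j,k)=d(k,j)=\sum_{j<i\le k}c_i,\qquad\text{where }c_i=\frac m{m_i}h_is_i\le h_i.$$

**Lemma 3.4.** *Let $a\ge0$ be such that every rule $\pi$ satisfies*
$$\Pr[d(\tau,\pi)>x]\le\frac{16(a+R(\pi))}x\qquad\text{for all }x>0.\tag{5}$$
*Then $R(\hat\tau)=O(\gamma\sqrt a+\gamma^2)$ with probability $1-O(e^{-\ell})$.*

*Proof.* For any numbers $v_1,\dots,v_{n+1}$ and any rule $\pi$, telescoping gives
$$\sum_{i\le\pi}\big(\max\{X_i,v_{i+1}\}-v_i\big)=X_\pi-v_1+\sum_{i<\pi}(X_i-v_{i+1})_++(v_{\pi+1}-X_\pi)_+.\tag{6}$$
Fix the samples, take $v=\hat V$, and let $\mathbf E_X$ denote expectation over the online values. The event $\{\pi\ge i\}$ is independent of $X_i$, so the left side of (6) has mean $-\mathbf E_X\sum_{i\le\pi}\eta_i$. The last two terms on the right are non-negative, and they vanish for $\pi=\hat\tau$. Comparing $\tau$ with $\hat\tau$ gives
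$$R(\hat\tau)\le\mathbf E_X\Big[\sum_{i\le\hat\tau}\eta_i-\sum_{i\le\tau}\eta_i\Big].$$
Put $\Lambda_k=\sum_{i\le k}\eta_i^*$. On the event of Lemma 3.3,
$$R(\hat\tau)\le\mathbf E_X|\Lambda_{\hat\tau}-\Lambda_\tau|+O(\gamma^2).\tag{7}$$

We may increase $a$ so that $a\ge4\gamma^2$. Let $\omega=\gamma\sqrt a$, so that $2\gamma^2\le\omega\le a$. For each $j$ define
$$\xi_j=\max_k\frac{|\Lambda_k-\Lambda_j|}{\omega\,(1+d(j,k)/a)^{2/3}}.$$
By Lemma 2.2(3), $\ln\mathbf Ee^{\theta\eta_i^*}\le4\theta^2c_i/m$ for $|\theta|\le m/2$. Fix $j$ and $x>0$. For each integer $t\ge0$, apply (1) in both directions from $j$, with $\theta=2^{-t}\ell/\omega\le m/2$ and $y=2^tx\ell$. Except with probability $4e^{-2^tx\ell}$, every $k$ with $8^t\le1+d(j,k)/a<8^{t+1}$ satisfies
$$|\Lambda_k-\Lambda_j|\le4^t\omega(x+32).$$
Summing over $t$ gives $\Pr[\xi_j>32+x]\le8e^{-x\ell}$ when $x\ell\ge1$, and this bound is trivial otherwise. It follows that $(\mathbf E\xi_j^{6\ell})^{1/(6\ell)}\le41$.

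The law of $\tau$ does not depend on the samples. By Jensen's inequality, $\bar\xi=(\sum_j\Pr[\tau=j]\,\xi_j^6)^{1/6}$ thus satisfies $\mathbf E\bar\xi^{6\ell}\le41^{6\ell}$. So $\bar\xi\le41e$ with probability at least $1-e^{-6\ell}$.

Fix samples for which this bound and (7) hold, and write $R=R(\hat\tau)$. Integrating (5) gives $\mathbf E_X\,d(\tau,\hat\tau)^{4/5}\le5(16(a+R))^{4/5}$. By (7) and Hölder's inequality,
$$R\le\omega\bar\xi\Big(\mathbf E_X\big(1+d(\tau,\hat\tau)/a\big)^{4/5}\Big)^{5/6}+O(\gamma^2)=O\big(\omega(1+R/a)^{2/3}\big).$$
Since $\omega\le a$, we get $R/\omega=O((1+R/\omega)^{2/3})$. Hence $R=O(\omega)$. □

### 3.2. Good Rules Stop at Nearby Times

We verify (5) for two values of $a$. The first is the prophet gap. The reason is that when one rule stops and another continues through much uncertainty, at least one of them must fall short of the prophet.

**Lemma 3.5.** *Condition (5) holds with $a=G$.*

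*Proof.* Condition on a history $X_1,\dots,X_j$ in which both $\tau$ and $\pi$ reach step $j$ and exactly one stops there. Let $\pi'$ be the one that continues. With all expectations conditional on this history, put
$$v=V_{j+1},\qquad W=\mathbf EX_{\pi'},\qquad M'=\max_{i>j}X_i,\qquad Q=\mathbf E(M'-W)_+.$$
The rule that stops falls short of $M$ by at least $\mathbf E(M'-X_j)_+$ in expectation. The other falls short by at least $(X_j-W)_+$. Therefore
$$Q\le\mathbf E[(M-X_\tau)+(M-X_\pi)].\tag{8}$$

Since $W\le v\le\mathbf EM'$, we have $v-W\le Q$ and $\mathbf E(M'-v)_+\le Q$. Thus
$$\mathbf E(v-X_{\pi'})_+=v-W+\mathbf E(X_{\pi'}-v)_+\le2Q.$$
Let $k>j$. Given that $\pi'$ reaches $k$, its expected gain is at most $V_k$. Hence $\Pr[\pi'\ge k]\,(v-V_k)\le2Q$. Moreover,
$$d(j,k)\le(v-V_k)+g_k(V_k)\le2(v-V_k)+g_k(v)\le2(v-V_k)+Q.$$
So $\Pr[\pi'\ge k]\,d(j,k)\le5Q$. Taking the first $k>j$ with $d(j,k)>x$, if there is one, gives $\Pr[d(j,\pi')>x]\le5Q/x$.

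Now average over all histories of first disagreement. The variable on the right of (8) is non-negative and has unconditional mean $2G+R(\pi)$. We conclude that $\Pr[d(\tau,\pi)>x]\le5(2G+R(\pi))/x$. □

The second value of $a$ applies when the distributions with long residual tails receive extra samples.

**Lemma 3.6.** *Let $H\subseteq[n]$. Suppose $m_i\ge L^2m$ for $i\in H$, and $s_i\le8/L$ for $i\notin H$. Then (5) holds with $a=17/L^2$.*

*Proof.* Let $\sigma=8/L$, and define
$$\Phi(\pi)=\mathbf E\sum_{i\le\pi,\ i\notin H}g_i(V_{i+1})=\mathbf E\sum_{i\le\pi,\ i\notin H}(X_i-V_{i+1})_+.$$
Taking expectations in (6) with $v=V$ shows that the terms with $i<\pi$ in the last sum contribute at most $R(\pi)$. The term with $i=\pi$, if present, is at most
$$\sigma+\sum_{i\le\pi,\ i\notin H}(X_i-V_{i+1}-\sigma)_+.$$
By Lemma 2.2(1), this has mean at most $\sigma+\Phi(\pi)/e$. Hence $\Phi(\pi)\le2(R(\pi)+\sigma)$.

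We have $\sum_{i\in H}c_i\le L^{-2}\sum_ih_i\le L^{-2}$, and $c_i\le\sigma g_i(V_{i+1})$ for $i\notin H$. Therefore
$$\mathbf E\,d(\tau,\pi)\le L^{-2}+\sigma(\Phi(\tau)+\Phi(\pi))\le257L^{-2}+16R(\pi).$$
Markov's inequality gives (5). □

### 3.3. Consistency-Robustness Trade-Off

Let $C$ be a sufficiently large absolute constant, and set
$$r=1-\frac1\lambda,\qquad K=\sqrt{\min\{n,1/\varepsilon\}},\qquad\ell=\ln\frac C\delta,\qquad m=\Big\lceil\frac{C\ell}{\varepsilon r+\varepsilon^2L^2}\Big\rceil.$$

**Algorithm 3** Two-round learner

1. Run Algorithm 2 with $m_i=m$ for all $i$, and call its values $\tilde V_i$.
2. Let $H=\{i:\tilde V_i-\tilde V_{i+1}>\tilde V_1/K\}$.
3. Run Algorithm 2 on fresh samples, with $m_i=\lceil L^2\rceil m$ for $i\in H$ and $m_i=m$ otherwise. Let $\hat\tau$ be its output.
4. Return the strategy that follows Lemma 3.2 with probability $2r$ and follows $\hat\tau$ otherwise.

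*Proof of Theorem 3.1.* The increments $\tilde V_i-\tilde V_{i+1}$ are non-negative and sum to $\tilde V_1$, so $|H|\le K$ on every instance. Since $KL^2=O(n)$ and $r\ge(\lambda-1)/2$, the number of samples is $O(nm)=O(S)$. Each sample is processed once. By Lemma 3.2, the gain is always at least $r\,\mathbf E[M]$, which is the claimed robustness.

Now suppose the $D_i$ are log-concave, and normalize $\mathrm{OPT}=1$. Since $\varepsilon L^2\le1$, we have $\gamma^2\le2\varepsilon/C$. So $m\ge900\ell$ and $18\gamma\le1/(2K)$. Condition on a first round that satisfies Lemma 3.3. Then every $i\notin H$ has
$$g_i(V_{i+1})=V_i-V_{i+1}\le3/K.$$

We claim that $s_i\le8/L$ for these $i$. If $K<9$, this follows from $s_i\le1$. If $K\ge9$ and $s_i>0$, Lemma 2.2(1) with $y=0$ gives
$$e^{-2/s_i}\le s_ie^{-1/s_i}\le g_i(0)e^{-V_{i+1}/s_i}\le g_i(V_{i+1})\le K^{-1/2}=e^{-L/4},$$
which proves the claim.

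Lemmas 3.4–3.6 now apply to the second round. With overall probability at least $1-\delta$,
$$R(\hat\tau)=O\big(\gamma\min\{\sqrt G,1/L\}+\gamma^2\big),$$
where the implied constant does not depend on $C$. There are two cases.

- If $r\le\varepsilon L^2$, then $\gamma^2\le2\varepsilon^2L^2/C$, and so $R(\hat\tau)=O(\varepsilon/\sqrt C)$.
- If $r>\varepsilon L^2$, then $\gamma^2\le2\varepsilon r/C$. The AM–GM inequality gives $R(\hat\tau)\le rG+O(\gamma^2/r)=rG+O(\varepsilon/C)$.

In both cases $R(\hat\tau)\le rG+\varepsilon/4$ for large $C$. The gain is therefore at least
$$r(1+G)+(1-2r)(1-R(\hat\tau))\ge1-r-\frac\varepsilon4=\frac1\lambda-\frac\varepsilon4\ge\frac1{\lambda(1+\varepsilon)}.\qquad\square$$

### 3.4. Lower Bounds

We first show that the trade-off is optimal. The argument uses the classical example of a rare and very large last value.

**Theorem 3.7.** *Let $n\ge2$ and $\delta<1/2$, and consider a $\beta$-robust learner with a finite sample budget $T$. On every instance, with probability at least $1-\delta$, it returns a strategy that reaches step $n$ with probability at least $1/\beta$. If the learner is also $\alpha$-consistent, then $1/\alpha+1/\beta\le1$.*

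*Proof.* Modify $D_n$ so that with probability $\nu$ its value is replaced by $\nu^{-2}$. The prophet then earns at least $1/\nu$. Suppose a strategy reaches step $n$ with probability $p$ on the original instance. On the modified instance it does so with probability at most $p+\nu$, and so earns at most $\sum_i\mathbf EX_i+(p+\nu)/\nu$. Robustness there forces $p\ge1/\beta-O(\nu)$. The laws of the learner's output on the two instances differ by at most $T\nu$ in total variation. Letting $\nu\to0$ proves the first assertion.

For the second, let $X_1$ be uniform on $[1,1+\nu]$ and let the other values be uniform on $[0,\nu]$. With positive probability, the output is $\alpha$-consistent and also reaches step $n$ with probability at least $1/\beta$. So $1/\alpha\le(1-1/\beta)(1+\nu)+\nu$. Let $\nu\to0$. □

**Theorem 3.8.** *Fix $\lambda_0<2$. Let $\lambda\in[1,\lambda_0]$, $n\ge4$, $\varepsilon\le\varepsilon_0$, and $e^{-1/\varepsilon}\le\delta\le1/32$. Every adaptive learner that is $\lambda(1+\varepsilon)$-consistent and $\frac\lambda{\lambda-1}$-robust needs a budget of $\Omega(S/\log(1/\varepsilon))$ samples. If $\lambda\le1+\varepsilon L$, it needs $\Omega(S)$ samples. The constants, including $\varepsilon_0>0$, depend only on $\lambda_0$.*

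The proof uses two priors on instances that are hard to tell apart. Fix an integer $N\ge1$ and $\kappa\in[\varepsilon,1]$. Set $k=N$ if $N\le2\varepsilon^{-4}$, and $k=\varepsilon^{-4}$ otherwise. Let $q=\kappa/(4k)$ and $b=\ln(1/q)>1$. For a sequence of $N$ distributions, let $U$ be the optimal stopping value of the excesses $(X_i-b)_+$.

**Claim 3.9.** *Let $\Delta\in[\varepsilon,\Delta_0]$, with $\varepsilon$ small in terms of $\Delta_0$. There are a number $z=\Omega(\kappa)$ and priors $\mathcal P_+,\mathcal P_-$ on sequences of $N$ log-concave distributions such that:*

1. *$U\ge e^\Delta z$ under $\mathcal P_+$ and $U\le e^{-\Delta}z$ under $\mathcal P_-$, each with probability at least $1-e^{-1/\varepsilon}$.*
2. *For any adaptive procedure that draws at most $T$ samples, the KL divergence of its transcript under $\mathcal P_+$ from that under $\mathcal P_-$ is $O(T\kappa\Delta^2/N)$.*

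*The constants depend only on $\Delta_0$.*

*Proof.* For $j$ standard exponential variables we have $U=\phi(j)$, where $\phi(0)=0$ and $\phi(j+1)=\phi(j)+qe^{-\phi(j)}$. Extend $\phi$ by linear interpolation. On $[0,k]$ its slope lies in $[q/2,q]$. So on this interval $\phi(y)\ge qy/2$ and $y\phi'(y)/\phi(y)\ge1/2$.

*Case $N\le2\varepsilon^{-4}$.* Under $\mathcal P_+$ all variables are standard exponentials. Under $\mathcal P_-$ they all have the log-concave density proportional to $e^{-x}$ on $[0,b]$ and to $e^{-b-(x-b)/s}$ on $(b,\infty)$, where $s=e^{-2\Delta}$. The normalizing constant is $Z=1-q+qs$, and the mass above $b$ is $qs/Z\le q$.

Each excess under $\mathcal P_-$ is thus stochastically dominated by $s$ times an excess under $\mathcal P_+$. Hence $U\le s\phi(k)$ under $\mathcal P_-$, and we take $z=e^{-\Delta}\phi(k)$. The divergence of one sample is
$$\ln Z+q(1/s-1)\le q(s+1/s-2)=O(\kappa\Delta^2/N).$$

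*Case $N>2\varepsilon^{-4}$.* Under $\mathcal P_\pm$ each index is independently *active* with probability $p_\pm$, where $p_+=k/N\le1/2$ and $p_-=e^{-6\Delta}p_+$. Active variables are standard exponentials. The others are standard exponentials conditioned on $[0,b]$. Thus $U=\phi(J)$, where $J$ is the number of active indices.

By Chernoff bounds, $J\ge ke^{-\Delta}$ under $\mathcal P_+$ and $J\le ke^{-5\Delta}$ under $\mathcal P_-$, except with probability $e^{-\Omega(k\Delta^2)}\le e^{-1/\varepsilon}$. Since $y\phi'/\phi\ge1/2$, part 1 holds with $z=\phi(ke^{-3\Delta})$.

For part 2, consider the next sample from some index. If an earlier sample from that index exceeded $b$, the index is known to be active, and the new sample has the same law under both priors. Otherwise, after $j$ earlier samples, the posterior odds that it is active are $(1-q)^jp_\pm/(1-p_\pm)$. The probabilities $u_\pm$ that the new sample exceeds $b$ therefore satisfy
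$$u_+\le qp_+=\frac\kappa{4N},\qquad1\le\frac{u_+}{u_-}\le\frac{p_+(1-p_-)}{p_-(1-p_+)}\le e^{12\Delta}.$$
Given the side of $b$ on which it falls, the sample has the same law under both priors. Its conditional divergence is therefore at most
$$\frac{(u_+-u_-)^2}{u_-(1-u_-)}=O(\kappa\Delta^2/N).$$
In both cases, the chain rule gives part 2. □

*Proof of Theorem 3.8.* Let $r=1-1/\lambda$, and choose $c>0$, depending only on $\lambda_0$, with $r\le1/2-4c$. We apply Claim 3.9 with $N=n-3$, $\Delta_0=1/(2c)$, and
$$\kappa=\min\Big\{1,\frac{C_2\,\varepsilon\ln(1/\varepsilon)}r\Big\},\qquad\rho=r+\frac{C_1\varepsilon b}\kappa,\qquad\Delta=\frac\rho c,$$
where $\kappa=1$ if $r=0$. Choose $C_1$ large enough that the bound $z=\Omega(\kappa)$ implies $\rho\ge r+\varepsilon+2\varepsilon b/z$. Since $b\le6\ln(1/\varepsilon)$, we can then choose $C_2\ge1$ large and $\varepsilon_0$ small so that $\rho\le1/2-2c$. In particular, $\Delta\in[\varepsilon,\Delta_0]$.

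The instance is as follows.

- $X_1$ is uniform on $[b+z-\varepsilon/2,\,b+z]$.
- The distributions of $X_2,\dots,X_{n-2}$ are drawn from $\mathcal P_+$ or from $\mathcal P_-$.
- $X_{n-1}$ is uniform on $[b-\varepsilon/2,\,b]$, and $X_n$ is uniform on $[0,\varepsilon/2]$.

Then $\mathrm{OPT}\ge b+\max\{z,U\}-\varepsilon/2$. Suppose the learned strategy is consistent and reaches step $n$ with probability at least $r$. By Theorem 3.7, this happens with probability at least $1-2\delta$. Let $x$ be the probability that the strategy accepts $X_1$. Its gain is at most $(1-r)b+xz+(1-x)U+\varepsilon/2$, and it is at least $(1-r-\varepsilon)\mathrm{OPT}$. Hence
$$xz+(1-x)U\ge(1-r-\varepsilon)\max\{z,U\}-2\varepsilon b\ge(1-\rho)\max\{z,U\}.\tag{9}$$
We have $\rho/(1-e^{-\Delta})\le c(1+\Delta)\le1/2-c$. So (9) forces $x\le1/2-c$ when $U\ge e^\Delta z$, and $x\ge1/2+c$ when $U\le e^{-\Delta}z$.

We can estimate $x$ with error less than $c$, except with probability $\delta$, by simulating the strategy on $O(n\log(1/\delta))$ further samples. A learner with budget $T$ thus yields a test between the two priors that errs with probability at most $4\delta$ under each. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (see Tsybakov, 2009). Therefore
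$$\big(T+O(n\log(1/\delta))\big)\,\frac{\kappa\Delta^2}n=\Omega(\log(1/\delta)).\tag{10}$$

If $\kappa<1$, then $\rho=O(r)$ and $\kappa\Delta^2=O(\varepsilon r\log(1/\varepsilon))$. If $\kappa=1$, then $b=O(L)$ and $\kappa\Delta^2=O(r^2+\varepsilon^2L^2)$, with $r=O(\varepsilon\log(1/\varepsilon))$. In both cases,
$$\kappa\Delta^2=O\big(\varepsilon r\log(1/\varepsilon)+\varepsilon^2L^2\big).$$
This tends to $0$ with $\varepsilon$, so (10) gives $T=\Omega(n\log(1/\delta)/(\kappa\Delta^2))$. The first bound follows. If $\lambda\le1+\varepsilon L$, then $\kappa=1$ and $\kappa\Delta^2=O(\varepsilon^2L^2)$, which gives the second. □

**Remark 3.10.** The second round of Algorithm 3 cannot be dropped. Suppose $\lambda=1$ and the number of samples from each $D_i$ is fixed in advance. Some position in $\{2,\dots,n-2\}$ receives at most $T/(n-3)$ samples. Place the construction with $N=1$ there, and make the other middle values uniform on $[0,1]$. The same argument gives $T=\Omega(n\log(1/\delta)/\varepsilon^2)$.
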